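\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm, amsmath, amsthm, amssymb}
\usepackage{algorithm, algpseudocode}
\usepackage{enumitem, booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\setlist[enumerate]{label=\textup{(\alph*)}, itemsep=2pt}

\newcommand{\bA}{\bm A}
\newcommand{\hA}{\widehat{\bm A}}
\newcommand{\tA}{\widetilde{\bm A}}
\newcommand{\oA}{\bar{\bm A}}
\newcommand{\bE}{\bm E}
\newcommand{\bG}{\bm G}
\newcommand{\bI}{\bm I}
\newcommand{\bQ}{\bm Q}
\newcommand{\bU}{\bm U}
\newcommand{\bW}{\bm W}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}
\newcommand{\bD}{\bm \Delta}
\newcommand{\ba}{\bm \alpha}
\newcommand{\bb}{\bm \beta}
\newcommand{\bg}{\bm g}
\newcommand{\bt}{\bm \theta}
\newcommand{\bw}{\bm w}
\newcommand{\Sx}{\bm \Sigma_{\bm x}}
\newcommand{\Se}{\bm \Sigma_{\bm \varepsilon}}
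\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\reals}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{\bf Known Envelope Scores and the Limits of Prediction in High-Dimensional Gaussian Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envelope scores measure how strongly each principal direction of the predictors is associated with the responses.
Jacobson and Kwon derived the limiting risk of envelope-guided regularization (EgReg) when the predictor covariance and the scores are known and the ratio of the envelope dimension $u$ to the sample size $n$ tends to $\gamma$.
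We determine, up to constant factors, the best prediction that this information allows.
We consider Gaussian data with a fixed number $q \ge 2$ of responses and noise level $\sigma$, and a signal of size $c$, with $1 \le c/\sigma \le e^{o(n)}$, to which every envelope direction contributes at least a fixed fraction of the average.
The minimax risk is of order $\sigma^2$ for $\gamma<1$, of order $c\sigma$ for $1<\gamma<q/(q-1)$, and of order $c^2$ for $\gamma>q/(q-1)$.
The worst-case risk of EgReg is at least of order $c^2$ for every $\gamma>1$.
With unit scores and eigenvalues, its risk can thus be lowered from order $n$ to order $\sqrt n$ in the middle range, and from $\sqrt n$ to $n^{1/4}$ at the double descent peak $u=n$, but no further.
Convex programming attains these rates when $\gamma<2q/(2q-1)$.
We also find the exact minimax limit when $\gamma<1$ and $c\to\infty$, describe the coefficients that cause the rate $c\sigma$, and give the cost of inexact scores in the middle range.
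\end{abstract}

\section{Introduction}
Envelopes reduce a multivariate regression to the part of the data that carries information about its coefficients.
They were developed for the responses by \citet{Cook2010} and for the predictors by \citet{Cook2013}.
\citet{Zhang2023} attached an \textit{envelope score} to each eigenvector of the predictor covariance and proposed the NIECE estimator, which keeps the eigenvectors with the largest scores.
\citet{JK2025} used the scores to set shrinkage weights instead, and called the result envelope-guided regularization (EgReg).
Their asymptotic theory treats the predictor covariance and the population scores as known, and lets the envelope dimension $u$ grow with $u/n\to\gamma$.
The risk of NIECE then diverges at $\gamma=1$, while optimally tuned EgReg, which becomes ridge regression within the envelope, has a smaller risk for every $\gamma$.

Existing optimality theory might suggest that there is little left to gain.
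For an isotropic Gaussian design, ridge regression is asymptotically minimax over a sphere of coefficients \citep{Dicker2016}.
Recent work has found optimal linear rules over ellipsoids \citep{Ayme2025}, optimal spectral filters \citep{Lecoiu2026, Lu2026}, and conditions under which ridge is the best spectral filter \citep{Stark2026}.
None of these results, however, says what an arbitrary estimator can do with the scores.

In this paper, we answer that question for Gaussian data with $q\ge2$ responses and a signal that is spread over the envelope.
We start from the observation that the scores fix the length of every row of the coefficient matrix, once it is written in the eigenbasis.
EgReg uses these lengths only as weights.
We prove that using them as constraints has the same effect on the worst-case risk, up to constants, as replacing the optimal EgReg penalty by its square root in the formula for the optimal risk.
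This holds for all $\gamma<q/(q-1)$, and no estimator does better.
For $\gamma>q/(q-1)$, no estimator beats the zero predictor by more than a constant factor in the worst case, even without noise.
Between $1$ and $q/(q-1)$ lies a phase in which the minimax risk has the order of the geometric mean of the signal and noise variances.

The closest earlier work that we know of is in signal processing.
With one response, known lengths leave only signs to be estimated, which is the binary detection problem of \citet{Tanaka2002}; see \citet{Reeves2019} for a rigorous treatment.
\citet{Deleforge2017} studied a complex linear model with known coefficient magnitudes.
They proved stability when there are at least as many observations as coefficients, and found by experiment that the constraints improve on the oracle Wiener filter when there are fewer.
Our threshold $q/(q-1)$ is the point at which the number of unknowns equals the number of observed values.
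Thresholds of this type were established for unstructured measurements by \citet{Wu2012}, who bound the Bayes risk by a multiple of the noise variance, and by \citet{Baranski2023}, who obtain pointwise H\"older inverses for generic projections of a fixed set.
In multivariate regression all responses share one design, so those results do not apply.
Indeed, we show that a surplus of observations does not give a worst-case risk proportional to the noise variance.
Our main technical result is a square-root stability inequality that holds up to the counting threshold, with a constant that does not grow with the dimension.

We proceed as follows.
Section~\ref{sec:background} rewrites the model in terms of the known scores, and Section~\ref{sec:method} introduces our estimator.
Section~\ref{sec:theory} states the lower and upper bounds and compares them with the risk of EgReg.
Section~\ref{sec:discussion} discusses what remains open.
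All proofs are in the appendix.

\section{EgReg, Ridge, and Known Scores}\label{sec:background}
Consider the regression
\[
\bY=\bX\bb^*+\bE, \qquad \bb^*\in\reals^{p\times q},
\]
where the $n$ rows of $\bX$ are i.i.d.\ $N(\bm 0,\Sx)$, the rows of $\bE$ are i.i.d.\ $N(\bm 0,\Se)$, and $\bX$ and $\bE$ are independent.
Both covariances are positive definite.
Let $\omega_1\ge\dots\ge\omega_q$ be the eigenvalues of $\Se$, and put $\sigma^2=\tr\Se$.
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_{\op}$ for the operator norm, and $\bm P_{\cV}$ for the projection onto a subspace $\cV$.

\subsection{Weights versus constraints}
Let $\Sx=\sum_j \ell_j\bm v_j\bm v_j'$ be a spectral decomposition.
The population envelope scores are
\[
\phi_j=\bm v_j'\bm\Sigma_{\bm x\bm y}\bm\Sigma_{\bm y\bm x}\bm v_j=\ell_j^2\norm{{\bb^*}'\bm v_j}^2 .
\]
As in Section~4.3 of \citet{JK2025}, we take the $\ell_j$, $\bm v_j$ and $\phi_j$ to be known.
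We number them so that $\phi_j>0$ exactly when $j\le u$, and refer to the span of $\bm v_1,\dots,\bm v_u$ as the envelope.
It is the predictor envelope in the strict sense when the eigenvalues are distinct \citep{Zhang2023}; our results hold with or without ties.

For $j\le u$, define
\[
\ba_j=\ell_j^{1/2}{\bb^*}'\bm v_j,\qquad \bm z_j=\ell_j^{-1/2}\bX\bm v_j,\qquad \rho_j^2=\phi_j/\ell_j .
\]
Let $\bA\in\reals^{u\times q}$ have rows $\ba_j'$, and let $\bZ\in\reals^{n\times u}$ have columns $\bm z_j$.
Then $\bZ$ has i.i.d.\ standard normal entries and
\begin{equation}
\bY=\bZ\bA+\bE,\qquad \bA\in\cM=\{\bA:\norm{\ba_j}=\rho_j \text{ for all } j\le u\}. \label{eqn:model}
\end{equation}
Every point of the product of spheres $\cM$ is compatible with the known quantities.
The signal variance $c^2=\tr({\bb^*}'\Sx\bb^*)=\sum_j\rho_j^2$ is known as well.

The columns $\bX\bm v_j$ with $j>u$ are independent of $(\bZ,\bY)$, and projecting an estimator onto the envelope cannot increase its prediction error.
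We may therefore restrict attention to estimators $\hat\bb=\sum_{j\le u}\ell_j^{-1/2}\bm v_j\hat\ba_j'$, for which the prediction error $\norm{\Sx^{1/2}(\hat\bb-\bb^*)}^2$ equals $\norm{\hA-\bA}^2$.
In these coordinates, NIECE with known scores is least squares on $\bZ$, and EgReg with known scores is
\begin{equation}
\hA^E(\lambda)=(\bZ'\bZ+n\lambda\bm\Phi^{-1})^{-1}\bZ'\bY,\qquad \bm\Phi=\diag(\phi_1,\dots,\phi_u). \label{eqn:egreg}
\end{equation}
Throughout, the names NIECE and EgReg refer to these versions.
Neither enforces the constraint in \eqref{eqn:model}.

\subsection{Fixed signal versus unit scores}
Theorem~2 of \citet{JK2025} assumes that $\phi_j=\ell_j=1$ for $j\le u$, and also that $c^2$ does not change with $n$.
The first assumption forces $c^2=u$, so one of the two has to be adjusted.
One may keep $c$ fixed and take $\phi_j=c^2/u$, which only rescales $\lambda$ and leaves their risk formulas intact.
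Alternatively, one may keep the \textit{unit scores} $\phi_j=\ell_j=1$ and let $c^2=u$ grow.
In both cases \eqref{eqn:egreg} is ridge regression on $\bZ$.
Our constants do not depend on $c$, so our results cover both readings, provided $c\ge\sigma$.

\section{Score-Constrained Regression}\label{sec:method}
The most direct use of \eqref{eqn:model} is least squares over $\cM$, or over its convex hull
\[
\cK=\{\bA:\norm{\ba_j}\le\rho_j\text{ for all }j\le u\}.
\]
Algorithm~\ref{algo:scr} computes such a fit on part of the sample and then uses it as the center of a ridge penalty.
The second step is what lets us reach the optimal rate when $u$ is close to $n$.

\begin{algorithm}[h]
\caption{Score-Constrained Regression}\label{algo:scr}
\begin{algorithmic}[1]
\State \textbf{Input:} a set $\mathcal S\in\{\cM,\cK\}$, the noise level $\sigma$, and a small $\delta>0$.
\State Put $k=(u-n)_++\lceil\delta u\rceil$. Let $(\bZ_1,\bY_1)$ be the first $u-k$ rows of $(\bZ,\bY)$.
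\State Compute a pilot estimate $\tA\in\argmin_{\oA\in\mathcal S}\norm{\bY_1-\bZ_1\oA}^2$.
\State \textbf{Output:} $\hA=\tA+\{\bZ'\bZ+n(\sigma/c)\bI\}^{-1}\bZ'(\bY-\bZ\tA)$.
\end{algorithmic}
\end{algorithm}

With $\mathcal S=\cM$, the pilot problem is the analog of the phase least squares problem of \citet{Deleforge2017}.
With $\mathcal S=\cK$ it is a convex program, which extends the box relaxation for sign vectors \citep{Mangasarian2011} to several responses.

\section{Theory}\label{sec:theory}
We first record what linear estimators can achieve, and then compare this with the minimax risk over all estimators.
The following conditions are in force from here on.
\begin{itemize}
\item[(C1)] The data are Gaussian as in Section~\ref{sec:background}, with $q\ge2$ and $\Se$ fixed and known, and $u/n\to\gamma\in(0,\infty)$.
\item[(C2)] The signal size $c=c_n$ satisfies $c\ge\sigma$ and $\log(c/\sigma)=o(n)$.
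\item[(C3)] For a fixed $b\in(0,1]$, we have $\min_{j\le u}\rho_j\ge bc/\sqrt u$.
\end{itemize}
There is no further restriction on $p$ or $\Sx$.
The setting of \citet{JK2025} has $b=1$.
The letters $C$ and $\kappa$ denote positive constants that depend only on $q$, $\gamma$, $b$, $\omega_q/\sigma^2$ and, where it appears, $\delta$.
We write $a_n\asymp a_n^*$ if $\kappa a_n^*\le a_n\le Ca_n^*$ for all large $n$.

\subsection{Prediction risk}
The coefficient is fixed before the design is drawn, and we average the prediction error over both the design and the noise:
\[
R(\hA,\bA)=\E\norm{\hA-\bA}^2,\qquad \cR_n(\mathcal S)=\inf_{\hA}\sup_{\bA\in\mathcal S}R(\hA,\bA).
\]
The infimum is over all measurable estimators.
Our bounds involve
\[
T_n(\lambda)=\E\tr(\bZ'\bZ+n\lambda\bI)^{-1}\qquad\text{and}\qquad\lambda_n^*=\frac{u\sigma^2}{nc^2}.
\]
The next proposition collects standard facts.

\begin{prop}\label{prop:linear}
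\leavevmode
\begin{enumerate}
\item Ridge regression on $\bZ$ with penalty $n\lambda_n^*$ has risk $\sigma^2T_n(\lambda_n^*)$ at every $\bA\in\cM$.
Every estimator $\bm L\bY$, with $\bm L$ a function of $\bX$ and the known quantities, has maximum risk at least $b^2\sigma^2T_n(\lambda_n^*)$ over $\cM$.
\item If $\gamma<1$, then $T_n(\lambda)\asymp1$ for $0<\lambda\le1$, and $T_n(\lambda_n)\to\gamma/(1-\gamma)$ whenever $\lambda_n\to0$.
If $u=n$, then $T_n(\lambda)\asymp\lambda^{-1/2}$ for $n^{-2}\le\lambda\le1$.
If $\gamma>1$, then $T_n(\lambda)\asymp\lambda^{-1}$ for $\lambda>0$.
\end{enumerate}
\end{prop}

The lower bound in (a) covers NIECE, EgReg with any deterministic $\lambda$, and every deterministic spectral filter.
For fixed $c$, the limit of $\sigma^2T_n(\lambda_n^*)$ is the optimal EgReg risk $\sigma^2\gamma m(-\lambda^*)$ of \citet{JK2025}, where $\lambda^*=\gamma\sigma^2/c^2$ and $m$ is the Marchenko--Pastur Stieltjes transform.

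\subsection{Minimax risk comparison}
Our main result gives the order of the minimax risk for every $\gamma\ne q/(q-1)$.

\begin{thm}\label{thm:main}
Assume \textup{(C1)--(C3)}.
\begin{enumerate}
\item If $\gamma<q/(q-1)$, then
\[
\cR_n(\cM)\asymp\sigma^2\,T_n(\sigma/c).
\]
For sufficiently small fixed $\delta$, Algorithm~\ref{algo:scr} attains this rate with $\mathcal S=\cM$, and also with $\mathcal S=\cK$ if $\gamma<2q/(2q-1)$.
\item If $\gamma>q/(q-1)$, then $\cR_n(\cM)\asymp c^2$. The lower bound holds even if $\bZ\bA$ is observed without noise.
\item If $\gamma<1$ and $c\to\infty$, then
\[
\cR_n(\cM)\to(\sigma^2-\omega_q)\frac{\gamma}{1-\gamma}.
\]
The limit is attained by rescaling the $j$th row of the NIECE estimate to length $\rho_j$.
\end{enumerate}
\end{thm}

Since $\sigma/c\asymp(\lambda_n^*)^{1/2}$, part (a) is the risk formula of Proposition~\ref{prop:linear} evaluated at the square root of the optimal penalty.
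Table~\ref{tbl:rates} lists the resulting rates.
In the setting of part (c), optimally tuned ridge and NIECE both have limiting risk $\sigma^2\gamma/(1-\gamma)$.
In the worst case, therefore, the scores remove exactly the noise along the least noisy response direction.

\begin{table}[h]
\centering
\caption{Order of the prediction risk when the scores are equal and the eigenvalues within the envelope are equal.}\label{tbl:rates}
\medskip
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{General $c$} & \multicolumn{2}{c}{Unit scores}\\
& Best EgReg & Minimax & Best EgReg & Minimax\\
\midrule
$\gamma<1$ & $\sigma^2$ & $\sigma^2$ & $1$ & $1$\\
$u=n$ and $c\le n\sigma$ & $c\sigma$ & $c^{1/2}\sigma^{3/2}$ & $n^{1/2}$ & $n^{1/4}$\\
$1<\gamma<q/(q-1)$ & $c^2$ & $c\sigma$ & $n$ & $n^{1/2}$\\
$\gamma>q/(q-1)$ & $c^2$ & $c^2$ & $n$ & $n$\\
\bottomrule
\end{tabular}
\end{table}

The rate $c\sigma$ has an informal explanation.
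Suppose that all rows of $\bA$ point in one direction $\bt$, and turn them through angles of order $\epsilon$.
This moves $\bA$ by a squared distance of order $\epsilon^2c^2$.
When $u>n$, the motion perpendicular to $\bt$ can be placed in the null space of $\bZ$.
Only the motion along $\bt$ is then visible, and it has size $\epsilon^2c$.
It stays below the noise level until $\epsilon^2\approx\sigma/c$, at which point the squared distance is $c\sigma$.
The upper bound shows that no configuration of rows is worse than this one, and that distant solutions of the constraints cause no trouble before $\gamma$ reaches $q/(q-1)$.

\subsection{Easy versus hard coefficients}
The example above suggests that the difficulty depends on how the row directions $\bt_j=\ba_j/\rho_j$ are spread over the response space.
For a subspace $\cV\subseteq\reals^q$ and $\delta\ge0$, define
\[
N_\delta(\cV)=\#\{j\le u:\norm{\bm P_{\cV}\bt_j}>\delta\}.
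\]
The design leaves $(u-n)_+\dim\cV$ parameters undetermined in the response directions $\cV$, and $N_0(\cV)$ scores constrain them to first order.
The next theorem shows that the comparison of these two counts decides between the rates $\sigma^2$ and $c\sigma$, apart from borderline cases.

\begin{thm}\label{thm:local}
Assume \textup{(C1)--(C3)}. Fix $\delta>0$ and a sequence of coefficients $\bA\in\cM$.
\begin{enumerate}
\item If $N_\delta(\cV)\ge(u-n)_+\dim\cV+\delta u$ for every nonzero subspace $\cV$, then least squares over $\cM$ has risk at most $C\sigma^2$ at $\bA$ for all large $n$.
\item If $N_0(\cV)\le(u-n)\dim\cV-\delta u$ for some subspace $\cV$, then $\cR_n(\mathcal U)\asymp c\sigma$ for the neighborhood
\[
\mathcal U=\{\oA\in\cM:\norm{\bar\ba_j-\ba_j}\le(\sigma/c)^{1/2}\rho_j\text{ for all }j\le u\}.
\]
\end{enumerate}
\end{thm}

Suppose, for example, that the empirical distribution of the $\bt_j$ converges to a law that gives no mass to any hyperplane through the origin.
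By compactness of the sphere, the condition in (a) then holds for some $\delta$ and all large $n$ whenever $\gamma<q/(q-1)$.
With unit scores, the risk at such coefficients stays bounded at $u=n$ and throughout the middle phase, where the risk of EgReg grows like $\sqrt n$ and $n$, respectively.

\subsection{Exact versus approximate scores}
The improvement in the middle phase does not require exact scores.
If each score is known up to a relative error $\zeta=\zeta_n\in[0,1]$, the parameter space becomes
\[
\cM_\zeta=\{\bA:\big|\norm{\ba_j}^2-\rho_j^2\big|\le\zeta\rho_j^2\text{ for all }j\le u\},
\]
where $\rho_j$ and $c$ are now computed from the nominal scores.

\begin{thm}\label{thm:approx}
Assume \textup{(C1)--(C3)} and $1<\gamma<q/(q-1)$.
Then $\cR_n(\cM_\zeta)\asymp c\sigma+\zeta c^2$, and least squares over $\cM_\zeta$ attains this rate.
\end{thm}

Relative errors of order $\sigma/c$ thus leave the rate unchanged.
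Moreover, if $c\to\infty$, any vanishing relative error gives a risk of smaller order than EgReg has with exact scores.

\section{Discussion}\label{sec:discussion}
We have determined how far the known-score risk of EgReg can be lowered under (C1)--(C3).
For strong signals the gain is an explicit constant factor when $\gamma<1$, an unbounded factor at $u=n$ and for $1<\gamma<q/(q-1)$, and at most a constant factor beyond that range.

These results concern oracle information, as does the limiting theory of \citet{JK2025}.
The lower bounds also apply to procedures that estimate the covariance and the scores.
The upper bounds need the covariance to be known and the scores to be supplied with small relative error, and we do not claim that the training sample can provide this.

Several questions remain.
We have not treated $\gamma=q/(q-1)$, and we have sharp constants only in Theorem~\ref{thm:main}(c).
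Our upper bounds rely on the rotation invariance of the Gaussian design.
Finally, for $2q/(2q-1)\le\gamma<q/(q-1)$ our estimator solves a nonconvex problem, and we do not know whether the rate $c\sigma$ can be attained in polynomial time over all of that range.

\appendix
\section{Proofs of the Theoretical Results}
Throughout, $n$ is large and the constants may change from line to line.
We use the following bounds from \citet[Theorem~II.13]{Davidson2001}.
For an $a\times u$ standard Gaussian matrix with $a\le u$, the expected operator norm is at most $\sqrt u+\sqrt a$, and with probability at least $1-2e^{-t^2/2}$ all $a$ singular values lie within $\sqrt a+t$ of $\sqrt u$.

The null space of a $(u-k)\times u$ standard Gaussian matrix is a uniformly distributed $k$-dimensional subspace.
We may therefore represent it as the column space of a $u\times k$ standard Gaussian matrix $\bG$, whose rows we denote by $\bg_j'$.

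\subsection{Linear estimators}
\begin{proof}[Proof of Proposition~\ref{prop:linear}]
(a) Put $\mu=n\lambda_n^*$ and $\bQ=(\bZ'\bZ+\mu\bI)^{-1}$.
By rotation invariance, $\E\bQ^2$ is a multiple of $\bI$.
The ridge risk is therefore
\[
\mu^2(c^2/u)\E\tr\bQ^2+\sigma^2\E\tr(\bQ^2\bZ'\bZ)=\sigma^2\E\tr\bQ .
\]
For the lower bound, give the rows of some $\bA\in\cM$ independent random signs.
Given $\bX$, the average risk of $\bm L\bY$ is
\[
\norm{(\bm L\bZ-\bI)\diag(\rho_j)}^2+\sigma^2\norm{\bm L}^2\ge b^2\{(c^2/u)\norm{\bm L\bZ-\bI}^2+\sigma^2\norm{\bm L}^2\}.
\]
The expression in braces is minimized at $\bm L=\bQ\bZ'$, where it equals $\sigma^2\tr\bQ$.

(b) Jensen's inequality gives $T_n(\lambda)\ge u/\{n(1+\lambda)\}$ in all cases.
If $\gamma<1$, then $T_n(\lambda)\le T_n(0)=u/(n-u-1)$.
The matching lower limit follows from monotonicity in $\lambda$ and the Marchenko--Pastur theorem, because $\gamma m(-\lambda)\to\gamma/(1-\gamma)$ as $\lambda\downarrow0$.
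If $\gamma>1$, then $(u-n)/(n\lambda)\le T_n(\lambda)\le u/(n\lambda)$.

Now let $u=n$ and $\mu=n\lambda$.
Deleting $j\ge2$ columns of $\bZ$ and using interlacing gives $T_n(\lambda)\le j/\mu+(n-j)/(j-1)$.
With $j=\min\{n,\lceil n\sqrt\lambda\rceil+1\}$, this is at most $4\lambda^{-1/2}$.
For the lower bound, the $j$th diagonal entry of $(\bZ'\bZ+\mu\bI)^{-1}$ is the reciprocal of $\mu+\mu\bm z_j'(\bZ\bZ'-\bm z_j\bm z_j'+\mu\bI)^{-1}\bm z_j$.
By interlacing, the mean of this quantity is at most $\mu+1+\mu T_n(\lambda)$.
Jensen's inequality gives $T_n(\lambda)\{\lambda+n^{-1}+\lambda T_n(\lambda)\}\ge1$.
Hence $t=\sqrt\lambda\,T_n(\lambda)$ satisfies $t(2+t)\ge1$, so $t\ge1/3$.
\end{proof}

In particular, $T_n(\sigma/c)\ge u/(2n)$.
All the rates in our theorems are thus at least $\kappa\sigma^2$, and additive $o(1)$ terms can be absorbed into them.
By (C2), $c^2e^{-\kappa n}$ is such a term.

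\subsection{Lower bounds}
We use the matrix form of the van Trees inequality \citep{VanTrees1968}; see also \citet{Gill1995}.
Consider a Gaussian model whose mean is a smooth function of a parameter $\bm t$ in a box, with Fisher information $\mathcal I(\bm t)$.
If a smooth prior density vanishes on the boundary of the box and has finite Fisher information $\mathcal J$, then every estimator satisfies
\[
\E(\hat{\bm t}-\bm t)(\hat{\bm t}-\bm t)'\succeq\{\E\mathcal I(\bm t)+\mathcal J\}^{-1}.
\]
The \textit{cosine prior} on $[-a,a]$ has density $a^{-1}\cos^2\{\pi t/(2a)\}$ and Fisher information $\pi^2/a^2$.

\begin{lem}\label{lem:vt}
Fix $\bA\in\cM$, and let $\mathcal U$ be its neighborhood in Theorem~\ref{thm:local}.
Let the columns of $\bm B_j\in\reals^{q\times(q-1)}$ be an orthonormal basis of $\bt_j^\perp$, and let $\mathcal I_0$ be the block matrix with $(j,l)$ block $(\bm z_j'\bm z_l)\bm B_j'\Se^{-1}\bm B_l$.
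Then, with $\nu=Cn/(c\sigma)$,
\[
\cR_n(\mathcal U)\ge\E\tr(\mathcal I_0+\nu\bI)^{-1}-o(1).
\]
\end{lem}

\begin{proof}
Put $\epsilon^2=\sigma/c\le1$ and $a_j=\epsilon\rho_j/\sqrt{2q}$.
For $\bm t_j\in[-a_j,a_j]^{q-1}$, define
\[
\bar\ba_j=\bm B_j\bm t_j+h_j(\bm t_j)\bt_j,\qquad h_j(\bm t_j)=(\rho_j^2-\norm{\bm t_j}^2)^{1/2}.
\]
Since $\norm{\bm t_j}^2\le\epsilon^2\rho_j^2/2$, we have $\norm{\nabla h_j}^2\le\epsilon^2$ and $\norm{\bar\ba_j-\ba_j}^2\le2\norm{\bm t_j}^2\le\epsilon^2\rho_j^2$.
Hence $\oA\in\mathcal U$.
Give all coordinates of $\bm t$ independent cosine priors, and condition on $\bX$.

The $(j,l)$ block of $\mathcal I(\bm t)$ is
\[
(\bm z_j'\bm z_l)(\bm B_j+\bt_j\nabla h_j')'\Se^{-1}(\bm B_l+\bt_l\nabla h_l').
\]
Under the prior, the vectors $\nabla h_j=-\bm t_j/h_j$ are independent and have mean zero.
So $\E\mathcal I(\bm t)-\mathcal I_0$ is block diagonal, with $j$th block $\norm{\bm z_j}^2(\bt_j'\Se^{-1}\bt_j)\E\nabla h_j\nabla h_j'$.
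On the event $\max_j\norm{\bm z_j}^2\le2n$, condition (C3) now gives
\[
\E\mathcal I(\bm t)+\mathcal J\preceq\mathcal I_0+\Big(\frac{2n\epsilon^2}{\omega_q}+\frac{2q\pi^2u}{\epsilon^2b^2c^2}\Big)\bI\preceq\mathcal I_0+\nu\bI .
\]
Any estimator $\hA$ yields $\hat{\bm t}_j=\bm B_j'\hat\ba_j$ with $\norm{\hat{\bm t}-\bm t}\le\norm{\hA-\oA}$.
Its conditional Bayes risk is therefore at least $\tr(\mathcal I_0+\nu\bI)^{-1}$ on this event.
The event fails with probability at most $ue^{-n/8}$, and the trace never exceeds $uq/\nu\le Cc\sigma$.
The lemma follows from (C2).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(a) and (c)]
In Lemma~\ref{lem:vt}, let every $\bt_j$ be the same eigenvector of $\Se$ with eigenvalue $\omega_q$, and let $\bm B_j$ consist of the other eigenvectors.
Then $\mathcal I_0=\bZ'\bZ\otimes\diag(\omega_1^{-1},\dots,\omega_{q-1}^{-1})$, so
\[
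\cR_n(\cM)\ge\sum_{l<q}\omega_lT_n(\omega_l\nu/n)-o(1)\ge(\sigma^2-\omega_q)\,T_n(C\sigma/c)-o(1).
\]
For (a), use $\sigma^2-\omega_q\ge\sigma^2/2$ and $T_n(C\lambda)\ge T_n(\lambda)/C$ for $C\ge1$.
For (c), use Proposition~\ref{prop:linear}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The zero estimator has risk $c^2$, so we need only the lower bound.
Put $k=u-n$ and $D=kq-u$.
Then $\dim\cM=nq+D$, and $D\ge\delta u$ for some $\delta>0$ that depends on $q$ and $\gamma$.

Draw $\bA$ uniformly from $\cM$, independently of $\bZ$.
Let $\bU\in\reals^{u\times n}$ and $\bU_0\in\reals^{u\times k}$ be orthonormal bases of the row space and the null space of $\bZ$.
The data can be generated from $(\bZ,\bU'\bA)$ and independent randomness.
It therefore suffices to bound the Bayes risk of an estimator $\hA$ that is a function of $(\bZ,\bU'\bA)$.
This noiseless problem is scale equivariant, so we take $c^2=u$, and then $\rho_j\ge b$.
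For $\epsilon\in(0,1)$, let
\[
\mathcal B=\{\bA\in\cM:\norm{\hA-\bA}\le\epsilon\sqrt u\}.
\]
Let $\bm L$ be the differential of $\bA\mapsto\bU'\bA$ on the tangent space of $\cM$, and put $J(\bA)=\det(\bm L\bm L')^{1/2}\le1$.
We show that $J$ has a very small integral over $\mathcal B$, and that $J$ is seldom very small.

\textit{Step 1: the integral of $J$ over $\mathcal B$.}
Fix $\bZ$.
For a set $I$ of $D$ of the $kq$ entries of $\bU_0'\bA$, define $\Psi_I(\bA)=(\bU'\bA,(\bU_0'\bA)_I)\in\reals^{nq+D}$.
Where $J>0$, the kernel of $\bm L$ has dimension $D$, and $\bU_0'$ acts on it isometrically.
In an orthonormal tangent basis adapted to this kernel, $d\Psi_I$ is block triangular.
Thus $|\det d\Psi_I|$ is $J$ times the absolute value of the $I$th maximal minor of a $kq\times D$ matrix with orthonormal columns.
The squares of these minors sum to one by the Cauchy--Binet formula, so $J\le\sum_I|\det d\Psi_I|$.

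Given the value of $\Psi_I$, the other $u$ entries of $\bU_0'\bA$ solve the $u$ quadratic equations that define $\cM$.
A preimage at which $d\Psi_I$ is invertible is a nonsingular solution, so by B\'ezout's theorem there are at most $2^u$ such preimages.
Moreover,
\[
\Psi_I(\mathcal B)\subseteq\{(\bm x,\bm y):\norm{\bm x}\le\sqrt u,\ \norm{\bm y-(\bU_0'\hA(\bm x))_I}\le\epsilon\sqrt u\}.
\]
A ball of radius $\sqrt u$ in $\reals^d$ has volume at most $(2\pi)^{d/2}e^{u/2}$, so the set on the right has volume at most $C^u\epsilon^D$.
The area formula gives $\int_{\mathcal B}J\le2^{kq}2^uC^u\epsilon^D$.
Since $\rho_j\ge b$, the volume of $\cM$ is at least $C^{-u}$.
Averaging over $\bZ$, we obtain
\begin{equation}
\E\{J\,\bm 1_{\mathcal B}\}\le C_1^u\epsilon^{\delta u}. \label{eqn:area}
\end{equation}

\textit{Step 2: the size of $J$.}
Let $\bm H\in\reals^{uq\times u}$ have columns $\bm e_j\otimes\bt_j$, where $\bm e_j$ is the $j$th coordinate vector.
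These columns are an orthonormal basis of the normal space of $\cM$.
By Sylvester's determinant identity,
\[
J^2=\det\{(\bU\otimes\bI)'(\bI-\bm H\bm H')(\bU\otimes\bI)\}=\det\{\bm H'(\bU_0\bU_0'\otimes\bI)\bm H\}.
\]
We have $\bU_0\bU_0'\succeq\bG\bG'/\norm{\bG}_{\op}^2$, and $\bm H'(\bG\bG'\otimes\bI)\bm H$ is the Gram matrix of the independent vectors $\bg_j\otimes\bt_j\in\reals^{kq}$.
Hence
\[
J^2\ge\norm{\bG}_{\op}^{-2u}\prod_{j=1}^u\norm{\bm\Pi_j(\bg_j\otimes\bt_j)}^2,
\]
where $\bm\Pi_j$ projects onto the orthogonal complement of the first $j-1$ of these vectors.
Note that $\tr\bm\Pi_j\ge D$.

If $\bm\xi$ is rotation invariant and $\bm S\succeq\bm 0$, then diagonalizing $\bm S$ and using the concavity of the logarithm gives
\[
\E\log(\bm\xi'\bm S\bm\xi)\ge\log\tr\bm S+\E\log\xi_1^2 .
\]
Apply this first to $\bg_j$, given $\bm\Pi_j$ and $\bt_j$.
The resulting trace is a positive semi-definite quadratic form in $\bt_j$ whose own trace is $\tr\bm\Pi_j$.
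Applying the inequality again to $\bt_j$ yields $\E\log\norm{\bm\Pi_j(\bg_j\otimes\bt_j)}^2\ge\log D-C$.
Also $\E\log\norm{\bG}_{\op}^2\le\log(4u)$.
It follows that $\E\log(1/J)\le C_2u$.

Because $\log(1/J)\ge0$, Markov's inequality gives $\Pr(J<e^{-4C_2u})\le1/4$.
Together with \eqref{eqn:area}, this shows that
\[
\Pr(\bA\in\mathcal B)\le1/4+(e^{4C_2}C_1\epsilon^\delta)^u\le1/2
\]
for a small constant $\epsilon$.
The Bayes risk is therefore at least $\epsilon^2c^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
The kernel of $\mathcal I_0$ corresponds to the matrices $\bD$ with $\bZ\bD=\bm 0$ whose rows satisfy $\bt_j'\bD_j=0$ for all $j$.
The matrices with $\bZ\bD=\bm 0$ and all rows in $\cV$ form a space of dimension at least $(u-n)\dim\cV$.
On that space, at most $N_0(\cV)$ of the conditions $\bt_j'\bD_j=0$ are nontrivial.
So the kernel has dimension at least $\delta u$, and Lemma~\ref{lem:vt} gives $\cR_n(\mathcal U)\ge\delta u/\nu-o(1)\ge\kappa c\sigma$.
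Conversely, the constant estimator $\bA$ has loss at most $c\sigma$ on $\mathcal U$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:approx}]
Since $\cM\subseteq\cM_\zeta$, the lower bound in Theorem~\ref{thm:main}(a) gives $\cR_n(\cM_\zeta)\ge\kappa c\sigma$.
If $\zeta>0$, put $a=bc(\zeta/u)^{1/2}$ and consider the rows $\ba_j=(\rho_j,t_j,0,\dots,0)'$ with $|t_j|\le a$.
These matrices lie in $\cM_\zeta$.
The Fisher information for $\bm t$ is a multiple of $\bZ'\bZ$, whose kernel has dimension $u-n$.
With cosine priors, the van Trees inequality gives $\cR_n(\cM_\zeta)\ge(u-n)a^2/\pi^2\ge\kappa\zeta c^2$.
\end{proof}

\subsection{Random polynomial inequalities}
The upper bounds rest on the principle that $d$ free parameters cannot satisfy many more than $d$ unlikely inequalities.
Part (a) of the next lemma combines sample compression \citep{Floyd1995} with a standard way of locating a point in a semi-algebraic set \citep[Chapter~13]{Basu2006}.
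Part (b) uses the random sampling argument of \citet{Clarkson1989}; for identically distributed constraints, a sharper bound is due to \citet{Campi2008}.
We need the theorem of \citet{Milnor1964} that the common zero set in $\reals^d$ of polynomials of degree at most $4$ has at most $4\cdot7^{d-1}\le8^d$ connected components.

\begin{lem}\label{lem:poly}
Let $f_1,\dots,f_M$ be independent random polynomials of degree at most $4$ on $\reals^d$, with $d\le M$.
Suppose that $\Pr\{f_j(\bw)<0\}\le\eta$ for every $j$ and every fixed $\bw$, where $0<\eta\le1$.
\begin{enumerate}
\item For $s\ge d$, the probability that some $\bw$ makes at least $s$ of the $f_j$ negative is at most $3^M8^d\eta^{s-d}$.
\item If the $f_j$ are convex, then for any $r\in(0,1)$, the probability that some $\bw$ makes all of them negative is at most $r^{-d}\{r+(1-r)/\eta\}^{-(M-d)}$.
\end{enumerate}
\end{lem}

\begin{proof}
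Let $\tilde f_j=f_j+\epsilon U_j$, where the $U_j$ are uniform on $(0,1)$ and independent of each other and of the $f_j$.
The $\tilde f_j$ are independent, and $\Pr\{\tilde f_j(\bw)\le0\}\le\eta$.
A polynomial map from $\reals^d$ to $\reals^{d+1}$ has a Lebesgue null image, so almost surely no $d+1$ of the $\tilde f_j$ have a common zero.
Put $\mathcal F_S=\{\bw:\tilde f_j(\bw)\le0\text{ for }j\in S\}$.
As $\epsilon\downarrow0$, the event $\mathcal F_S\ne\emptyset$ increases to the event that the $f_j$, $j\in S$, are all negative at some point.
It is thus enough to prove the bounds for the sets $\mathcal F_S$ with $\epsilon$ fixed.
We call $j$ \textit{active} at $\bw$ if $\tilde f_j(\bw)=0$.

(a) Suppose that $\mathcal F_S\ne\emptyset$ with $|S|\ge s$.
Choose a point of $\mathcal F_S$ whose set $I$ of active indices in $S$ is as large as possible.
Then $|I|\le d$.
Let $\mathcal Z$ be the connected component of $\{\tilde f_i=0,\ i\in I\}$ that contains this point.
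The set $\mathcal Z\cap\mathcal F_S$ is closed in $\mathcal Z$.
It is also open in $\mathcal Z$, because the maximality of $I$ makes all other inequalities strict on it.
Hence $\mathcal Z\subseteq\mathcal F_S$.

Now fix $I\subseteq S$ with $|I|\le d$ and $|S|\ge s$, and condition on $(\tilde f_i)_{i\in I}$.
Choose one point from each of the at most $8^d$ components of their zero set.
By independence, each of these points lies in $\mathcal F_S$ with probability at most $\eta^{s-d}$.
A union bound over the at most $3^M$ pairs $(I,S)$ proves (a).

(b) If $\mathcal F_S\ne\emptyset$, let $\bw_S$ be its point of smallest norm.
Let $\chi_I$ indicate that $\mathcal F_I\ne\emptyset$ and that every $i\in I$ is active at $\bw_I$; almost surely $\chi_I=0$ if $|I|>d$.
By convexity, dropping inactive constraints does not move the minimizer.
So for $I\subseteq S$, the point $\bw_S$ exists and has active set $I$ in $S$ if and only if $\chi_I=1$ and $\tilde f_j(\bw_I)<0$ for all $j\in S\setminus I$.
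For $j\notin I$, let $p_{Ij}\le\eta$ be the conditional probability of $\tilde f_j(\bw_I)<0$ given $(\tilde f_i)_{i\in I}$.
Then
\[
\Pr(\mathcal F_S\ne\emptyset)=\sum_{I\subseteq S,\ |I|\le d}\E\Big\{\chi_I\prod_{j\in S\setminus I}p_{Ij}\Big\}.
\]
Average this identity over a random $S$ that contains each index independently with probability $r$.
Since $1-r+rp_{Ij}\ge p_{Ij}\{r+(1-r)/\eta\}$, we get
\[
1\ge\sum_{|I|\le d}r^{|I|}\E\Big\{\chi_I\prod_{j\notin I}(1-r+rp_{Ij})\Big\}
\ge r^d\Big(r+\frac{1-r}{\eta}\Big)^{M-d}\Pr(\mathcal F_{\{1,\dots,M\}}\ne\emptyset). \qedhere
\]
\end{proof}

\subsection{Stability of the score constraints}
Fix arbitrary vectors $\ba_1,\dots,\ba_u\in\reals^q$.
A perturbation of $\bA$ that the design cannot see has the form $\bG\bW$ with $\bW\in\reals^{k\times q}$.
It changes the squared length of row $j$ by
\[
F_j(\bW)=\norm{\ba_j+\bW'\bg_j}^2-\norm{\ba_j}^2=2\bg_j'\bW\ba_j+\norm{\bW'\bg_j}^2 .
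\]

\begin{lem}\label{lem:null}
Fix $\delta>0$.
For large $u$, each of the following statements holds with probability at least $1-e^{-\kappa u}$.
Here $\kappa$ and the required size of $u$ depend only on $q$ and $\delta$.
\begin{enumerate}
\item If $kq\le(1-\delta)u$, then $\sum_j|F_j(\bW)|\ge\kappa u\norm{\bW}^2$ for all $\bW$.
\item If $kq\le(1/2-\delta)u$ and $\tau>0$ is nonrandom, then $\sum_jF_j(\bW)_+\ge\kappa u\tau\norm{\bW}$ for all $\bW$ with $\norm{\bW}\ge\tau$.
\item If the fixed unit vectors $\bt_j$ satisfy $N_\delta(\cV)\ge k\dim\cV+\delta u$ for all nonzero $\cV$, then $\sum_j|\bg_j'\bW\bt_j|\ge\kappa u\norm{\bW}$ for all $\bW$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s_1\ge\dots\ge s_q$ be the singular values of $\bW$, so that $s_1^2\ge\norm{\bW}^2/q$.

(a) Fix $\bW\ne\bm 0$, and let $\xi\sim N(0,1)$ be the component of $\bg_j$ along a leading left singular vector of $\bW$.
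Given the other components, $F_j(\bW)/s_1^2$ is a monic quadratic in $\xi$.
The set on which a monic quadratic has absolute value below $t$ has length at most $2\sqrt{2t}$.
Therefore
\[
\Pr\{|F_j(\bW)|<\epsilon\norm{\bW}^2\}\le2\sqrt{q\epsilon},
\]
and this also holds for $\bW=\bm 0$.
Apply Lemma~\ref{lem:poly}(a) to $f_j=F_j^2-\epsilon^2\norm{\bW}^4$, with $d=kq$ and $s=(1-\delta/2)u$.
The resulting bound is at most $24^u(2\sqrt{q\epsilon})^{\delta u/2}\le e^{-u}$ for a small constant $\epsilon$.
Outside the exceptional event, every $\bW$ has $|F_j(\bW)|\ge\epsilon\norm{\bW}^2$ for at least $\delta u/2$ indices.

(b) For fixed $\bW$, we have $\Pr\{\norm{\bW'\bg_j}^2<\epsilon\norm{\bW}^2\}\le\sqrt{q\epsilon}$.
Replacing $\bg_j$ by $-\bg_j$ changes the sign of the linear term of $F_j$ and preserves the quadratic term.
So we can fix $\epsilon>0$ such that
\begin{equation}
\Pr\{F_j(\bW)<\epsilon\norm{\bW}^2\}\le\frac{1+\sqrt{q\epsilon}}2\le\eta:=\frac1{2-\delta}. \label{eqn:half}
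\end{equation}
Consider an affine hyperplane in $\reals^{k\times q}$ at distance $t>0$ from the origin, and a set of $M=u-\lfloor\delta_1u\rfloor$ indices, where $0<\delta_1\le\delta$.
On the hyperplane, the polynomials $F_j-\epsilon t^2$ are convex, and by \eqref{eqn:half} they satisfy the hypothesis of Lemma~\ref{lem:poly}.
Here $d\le(1-2\delta)u/2$ and $M-d\ge u/2$.
By Lemma~\ref{lem:poly}(b) with $r=1-x$, the probability that all $M$ polynomials are negative at some point of the hyperplane is at most
\[
\big[(1-x)^{1-2\delta}\{1+(1-\delta)x\}\big]^{-u/2}.
\]
The expression in square brackets is $1+\delta x+O(x^2)$.
For a suitable $x$ the bound is therefore at most $e^{-\kappa_1u}$, where $\kappa_1>0$ depends only on $\delta$.

Next, split the $kq$ coordinates into at most $L$ blocks of size at most $\lceil kq/L\rceil$.
Let $\mathcal H$ be the union of $1/2$-nets of the unit spheres of the blocks.
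We may take $|\mathcal H|\le L5^{\lceil kq/L\rceil}$.
Every $\bW$ satisfies $\langle\bm h,\bW\rangle\ge\kappa_0\norm{\bW}$ for some $\bm h\in\mathcal H$, where $\kappa_0=1/(2\sqrt L)$.
Choose the constant $L$ large and $\delta_1$ small, so that $|\mathcal H|\binom{u}{\lfloor\delta_1u\rfloor}\le e^{\kappa_1u/2}$, and put $t=\kappa_0\tau$.
By a union bound, with probability at least $1-e^{-\kappa_1u/2}$, every point $\bW_0$ of every hyperplane $\{\langle\bm h,\cdot\rangle=t\}$, $\bm h\in\mathcal H$, has $F_j(\bW_0)\ge\epsilon t^2$ for at least $\delta_1u$ indices.

Any $\bW$ with $\norm{\bW}\ge\tau$ equals $a\bW_0$ for such a point, with $a\ge\norm{\bW}/\tau\ge1$.
Since $F_j(a\bW_0)\ge aF_j(\bW_0)$, we conclude that $\sum_jF_j(\bW)_+\ge\delta_1\epsilon\kappa_0^2\,u\tau\norm{\bW}$.

(c) Put $\Lambda(\bW)=u^{-1}\sum_j|\bg_j'\bW\bt_j|$.
This is a seminorm, and $\Lambda(\bW)\le3\norm{\bW}$ on the event $\norm{\bG}_{\op}\le3\sqrt u$.
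For each $r\le q$, write the matrices of rank at most $r$ as $\bW=\bW_1\bW_2$, with $\bW_1\in\reals^{k\times r}$ and $\bW_2\in\reals^{r\times q}$.
The polynomials
\[
f_j=(\bg_j'\bW\bt_j)^2-\epsilon^2\norm{\bW\bt_j}^2
\]
have degree at most $4$ in these $d=(k+q)r$ variables, and each is negative at a fixed point with probability at most $\epsilon$.
Apply Lemma~\ref{lem:poly}(a) with $s=kr+\delta u/2$, so that $s-d\ge\delta u/4$.
For a small constant $\epsilon$, with probability at least $1-qe^{-u}$, for every $r$ no matrix of rank $r$ makes $kr+\delta u/2$ or more of the $f_j$ negative.

Suppose that $\bW$ has rank $r$ and row space $\cV$.
Then at least $\delta u/2$ indices satisfy both $f_j\ge0$ and $\norm{\bm P_{\cV}\bt_j}>\delta$.
For these indices $|\bg_j'\bW\bt_j|\ge\epsilon\delta s_r$, so $\Lambda(\bW)\ge\kappa s_r$.
For a general $\bW$, truncating its singular value decomposition at rank $r$ gives
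\[
\kappa s_r\le\Lambda(\bW)+3\sqrt q\,s_{r+1},\qquad r=1,\dots,q,
\]
where $s_{q+1}=0$; the inequality is trivial if $s_r=0$.
Induction downward from $r=q$ gives $s_1\le C\Lambda(\bW)$.
\end{proof}

We now convert these statements into bounds on the estimation error.

\begin{lem}\label{lem:stable}
Let $\bZ_1$ be a $(u-k)\times u$ standard Gaussian matrix with $k\ge\delta u$, and fix $\bA$ with $\norm{\bA}\le2c$.
For a matrix $\oA$, write $\bD=\oA-\bA$ and $\varrho=\norm{\bZ_1\bD}/\sqrt u$.
Each of the following statements holds with probability at least $1-e^{-\kappa u}$, with constants that do not depend on $\bA$.
\begin{enumerate}
\item If $kq\le(1-\delta)u$, then for all $\oA$ with $\norm{\oA}\le2c$,
\[
\norm{\bD}^2\le Cc\varrho+C\sum_j\big|\norm{\bar\ba_j}^2-\norm{\ba_j}^2\big| .
\]
\item If $kq\le(1/2-\delta)u$ and $\bA\in\cM$, then $\norm{\bD}^2\le Cc(\sigma+\varrho^2/\sigma)$ for all $\oA\in\cK$.
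\item If $\bA\in\cM$ and its row directions satisfy the condition of Lemma~\ref{lem:null}\textup{(c)}, then $\norm{\bD}\le C\varrho$ for all $\oA\in\cM$.
\end{enumerate}
\end{lem}

\begin{proof}
We work on the relevant events of Lemma~\ref{lem:null}.
We also assume that $\norm{\bG}_{\op}\le3\sqrt u$ and that all $u-k$ singular values of $\bZ_1$ are at least $\delta\sqrt u/4$.
Decompose $\bD=\bG\bW+\bm\Xi$, where the columns of $\bm\Xi$ lie in the row space of $\bZ_1$.
Then $\norm{\bm\Xi}\le C\varrho$ and $\norm{\bm\Xi}\le\norm{\bD}\le4c$, so
\begin{equation}
\norm{\bD}^2\le9u\norm{\bW}^2+Cc\varrho. \label{eqn:split}
\end{equation}
Since $\bA+\bG\bW=\oA-\bm\Xi$, the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_j\big|F_j(\bW)-(\norm{\bar\ba_j}^2-\norm{\ba_j}^2)\big|\le2\norm{\oA}\norm{\bm\Xi}+\norm{\bm\Xi}^2\le Cc\varrho. \label{eqn:transfer}
\end{equation}
Part (a) follows from \eqref{eqn:split}, \eqref{eqn:transfer} and Lemma~\ref{lem:null}(a).

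For (b), we have $\norm{\bar\ba_j}\le\norm{\ba_j}$, so \eqref{eqn:transfer} gives $\sum_jF_j(\bW)_+\le Cc\varrho$.
Apply Lemma~\ref{lem:null}(b) with $\tau^2=c\sigma/u$.
Either $u\norm{\bW}^2\le c\sigma$, or $u\norm{\bW}^2\le Cc^2\varrho^2/(u\tau^2)=Cc\varrho^2/\sigma$.
Now use \eqref{eqn:split} and $\varrho\le\sigma+\varrho^2/\sigma$.

For (c), the choice $\cV=\reals^q$ shows that $kq\le(1-\delta)u$, so (a) gives $\norm{\bD}^2\le Cc\varrho$.
Since $\norm{\bar\ba_j}=\norm{\ba_j}$, the rows of $\bD$ satisfy $2\rho_j\bt_j'\bD_j=-\norm{\bD_j}^2$.
By Lemma~\ref{lem:null}(c) and (C3),
\[
\kappa u\norm{\bW}\le\sum_j|\bt_j'\bD_j|+\sqrt u\norm{\bm\Xi}\le\frac{\sqrt u\norm{\bD}^2}{2bc}+\sqrt u\norm{\bm\Xi}\le C\sqrt u\,\varrho .
\]
Hence $\norm{\bD}\le3\sqrt u\norm{\bW}+\norm{\bm\Xi}\le C\varrho$.
\end{proof}

\subsection{Upper bounds}
Let $\bD$ be the error of a least squares fit over a compact set that contains $\bA$, computed from the rows of $\bZ_1$ or from a larger set of rows $\bZ_*$.
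Comparing its residual with the residual at $\bA$ shows that $\norm{\bZ_*\bD}$ is at most twice the norm of the noise projected onto the column space of $\bZ_*$, where $\bZ_*=\bZ_1$ in the first case.
That space has dimension at most $u$.
In the notation of Lemma~\ref{lem:stable}, this gives
\begin{equation}
\E(\varrho^2\mid\bZ_1)\le4\sigma^2 . \label{eqn:basic}
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a)]
The ratio $(u-n)_+/u$ tends to $(1-1/\gamma)_+$.
This limit is below $1/q$ if $\gamma<q/(q-1)$, and below $1/(2q)$ if $\gamma<2q/(2q-1)$.
For small $\delta$, the integer $k$ in Algorithm~\ref{algo:scr} thus satisfies the hypothesis of Lemma~\ref{lem:stable}(a) in the first case, and that of Lemma~\ref{lem:stable}(b) in the second.
Let $\Omega$ be the event, determined by $\bZ_1$, on which the conclusion of (a) holds if $\mathcal S=\cM$, or that of (b) if $\mathcal S=\cK$.
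Put $\bD=\tA-\bA$.
By \eqref{eqn:basic},
\begin{equation}
\E(\norm{\bD}^2\mid\bZ_1)\le Cc\sigma\qquad\text{on }\Omega. \label{eqn:pilot}
\end{equation}

Let $\mu=n\sigma/c$ and $\bQ=(\bZ'\bZ+\mu\bI)^{-1}$.
Then $\hA-\bA=\mu\bQ\bD+\bQ\bZ'\bE$.
Since $\mu\bQ\preceq\bI$ and $\bQ\bZ'\bZ\bQ\preceq\bQ$,
\begin{equation}
R(\hA,\bA)\le2\mu\E\tr(\bD'\bQ\bD)+2\sigma^2T_n(\sigma/c). \label{eqn:twostep}
\end{equation}
The remaining rows $\bZ_2$ of $\bZ$ are independent of $(\bZ_1,\bD)$.
We may therefore replace $\bQ$ by $\bar\bQ=\E(\bQ\mid\bZ_1)$ in the first term.

We claim that $\norm{\bar\bQ}_{\op}\le k^{-1}\tr\bar\bQ$.
Work in an eigenbasis of $\bZ_1'\bZ_1+\mu\bI$, with eigenvalues $a_1,\dots,a_u$.
In this basis $\bZ_2$ is still standard Gaussian, and changing the signs of its columns shows that $\bar\bQ$ is diagonal.
Its diagonal entries are the partial derivatives of
\[
\psi(a_1,\dots,a_u)=\E\log\det\{\diag(a_j)+\bZ_2'\bZ_2\}.
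\]
The function $\psi$ is symmetric and concave, so $a_i\le a_j$ implies $\partial_i\psi\ge\partial_j\psi$.
The smallest $a_j$ equals $\mu$ and occurs $k$ times.
Hence the largest entry of $\bar\bQ$ occurs at least $k$ times, which proves the claim.

By the claim, \eqref{eqn:pilot} and the bound $\norm{\bD}\le2c$,
\[
\mu\E\tr(\bD'\bar\bQ\bD)\le\frac{C\mu c\sigma}{k}T_n(\sigma/c)+4c^2\Pr(\Omega^c)\le C\sigma^2T_n(\sigma/c)+o(1),
\]
uniformly over $\bA\in\cM$.
Substituting this into \eqref{eqn:twostep} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(c)]
Let $\bm\xi_j$ be the error in the $j$th row of the least squares estimate on $\bZ$.
It is distributed as a $N(\bm 0,\Se)$ vector divided by the square root of an independent $\chi^2_{n-u+1}$ variable.
Thus $\E\bm\xi_j\bm\xi_j'=\Se/(n-u-1)$ and $\E\norm{\bm\xi_j}^3\le C\sigma^3n^{-3/2}$.

The rescaled row $\hat\ba_j$ is the point of the sphere nearest to $\ba_j+\bm\xi_j$, so $\norm{\hat\ba_j-\ba_j}\le2\norm{\bm\xi_j}$.
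We also have
\[
\norm{\hat\ba_j-\ba_j-(\bI-\bt_j\bt_j')\bm\xi_j}\le C\norm{\bm\xi_j}^2/\rho_j ,
\]
by Taylor expansion if $\norm{\bm\xi_j}\le\rho_j/2$, and by the previous bound otherwise.
It follows that $\norm{\hat\ba_j-\ba_j}^2\le\norm{(\bI-\bt_j\bt_j')\bm\xi_j}^2+C\norm{\bm\xi_j}^3/\rho_j$.
Taking expectations and using (C3), we obtain
\[
R(\hA,\bA)\le\sum_{j=1}^u\frac{\sigma^2-\bt_j'\Se\bt_j}{n-u-1}+\frac{C\sigma^3}{c}\le\frac{(\sigma^2-\omega_q)u}{n-u-1}+\frac{C\sigma^3}{c}
\]
for every $\bA\in\cM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
Put $\delta_1=\delta/(4q)$ and $k=(u-n)_++\lceil\delta_1u\rceil$, and let $\bZ_1$ be the first $u-k$ rows of $\bZ$.
For every nonzero $\cV$, we have $N_{\delta_1}(\cV)\ge N_\delta(\cV)\ge k\dim\cV+\delta_1u$.
Lemma~\ref{lem:stable}(c) and \eqref{eqn:basic} then bound the risk by $C\sigma^2+4c^2e^{-\kappa u}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:approx}]
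Choose $k$ and $\bZ_1$ as in the proof of Theorem~\ref{thm:main}(a).
Any $\bA,\oA\in\cM_\zeta$ have norm at most $\sqrt2\,c$ and satisfy $\sum_j|\norm{\bar\ba_j}^2-\norm{\ba_j}^2|\le2\zeta c^2$.
By Lemma~\ref{lem:stable}(a) and \eqref{eqn:basic}, least squares over $\cM_\zeta$ has risk at most $C(c\sigma+\zeta c^2)+8c^2e^{-\kappa u}$, uniformly over $\bA\in\cM_\zeta$.
\end{proof}

\end{document}
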